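# Randomized maximization of a univariate Lipschitz function in O(log log 1/ε) words, within a constant factor of the best possible work

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized algorithm is given for maximizing, to within $\epsilon$, a function on $[a,b]$ with a known Lipschitz constant $L$. It always halts with a correct answer. On every such function, its expected number of evaluations is at most an absolute constant times the least number with which any algorithm could guarantee an answer for that function. With $\Lambda=L(b-a)/\epsilon\ge4$, its working memory is $O(\log\log\Lambda)$ words of $O(\log\Lambda)$ bits. The depth-first algorithm of Murray and Stephens stores up to order $\log\Lambda$ numbers, and can exceed the least number of evaluations by a factor of order $\Lambda$. The constants obtained here are large.

## 1 Introduction

We ask how little memory is needed to maximize a black-box function without wasting evaluations.

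**Definition 1.1** *Let $f:[a,b]\to\mathbb R$ have Lipschitz constant $L$, and let $\epsilon>0$. A point $x^*$ is a* maximizer to within $\epsilon$ *if $f(x^*)>\max f-\epsilon$. The* best possible work $n_B$ *is the least size of a non-empty set $X\subset[a,b]$ whose saw-tooth cover*
$$t\mapsto\min_{x\in X}\,\bigl(f(x)+L|t-x|\bigr)$$
*nowhere exceeds $\max f+\epsilon$ on $[a,b]$.*

An algorithm which is guaranteed to return such an $x^*$ and its value makes at least $n_B$ evaluations of $f$. Indeed, it cannot distinguish $f$ from the cover built on its evaluation points.

Hansen, Jaumard and Lu [6] proved that the algorithm of Piyavskii [12] and Shubert [13] needs at most $4n_B+1$ evaluations. That algorithm stores its cover, which may have order $\Lambda=L(b-a)/\epsilon$ teeth. Later instance-dependent bounds on the work, including bounds for several variables, are in [1, 3, 14].

Murray and Stephens [9, Theorem 3.2 and Corollary 3.3] proved that a depth-first version halts with a correct answer after $O(\Lambda)$ evaluations, storing $O(\log\Lambda)$ numbers. Its work is not bounded in terms of $n_B$ (see section 4).

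General methods for searching a tree in small memory lose an unbounded factor. Let $m$ be the number of nodes that best-first search may expand.

- Helmert et al. [7] use memory linear in the depth, and lose a factor logarithmic in the range of the costs.
- Karp, Saks and Wigderson [8] use $O(\sqrt{\log m})$ words, and lose a factor $\exp O(\sqrt{\log m})$.
- Borst et al. [2] use $O(\log m)$ words, and lose a factor $O(\log^3m)$.
- Pietracaprina et al. [11] use constant space, and lose the depth times a power of $\log m$.

For noisy Lipschitz bandits, Zhu and Huang [15] use logarithmically many bits and obtain regret which is optimal up to logarithmic factors.

Our main result, Theorem 3.3, gives expected work $O(n_B)$ with $O(\log\log\Lambda)$ words. Correctness, the memory bound and the worst-case work $O(\Lambda)$ hold for every outcome of the random choices. No smoothness is assumed, and $L$ may be the exact Lipschitz constant. To our knowledge, no published algorithm achieves $O(n_B)$ work even with the memory of [9].

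Several ingredients are borrowed. Budgeted threshold searches with doubling budgets appear in [7, 8]. The backtracking binary search in section 2 is that of Feige et al. [5]. Solving a random subproblem and testing the others against its answer is a technique used by Chan [4] and in [2].

Section 2 builds the subroutines and a simple deterministic algorithm. Section 3 gives the randomized algorithm, and section 4 makes comparisons. Throughout, $f$ has Lipschitz constant $L$, we take $\Lambda\ge4$, and all implied constants are absolute.

## 2 Conceptual Algorithm

We first pass to integers, so that memory can be counted in bits. Let $N=2^D$ be the least power of two with $N\ge4\Lambda$. Put $\eta=L(b-a)/N$ and
$$\varphi(x)=\frac{f(a+x(b-a)/N)-f(a)}{\eta},\qquad 0\le x\le N.$$
Then $\varphi$ has Lipschitz constant 1, and $4\le\epsilon/\eta<8$.

For $i=0,\dots,N$, let $F(i)$ be the largest integer which is at most $\varphi(i)$ and has the parity of $i$. Since $F(i)-1\le\varphi(i\pm1)$, we have $F(i\pm1)\ge F(i)-1$. Hence $|F(i+1)-F(i)|=1$. (Odlyzko [10] studies the search for the maximum of a random sequence of this kind.)

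One evaluation of $f$ gives one value of $F$. The numbers $a,b,L,\epsilon,f(a)$ are treated as read-only input. Everything else is stored in *words* of $O(D)$ bits.

From now on intervals have integer endpoints, and may be single points. For $I=[p,q]$, let $M(I)$ be the maximum of $F$ on $I$. The *height* and *peak* of $I$ are
$$h(I)=\frac{F(p)+F(q)+q-p}{2},\qquad x(I)=p+h(I)-F(p)=q-h(I)+F(q).$$
Both are integers, by parity. The peak divides $I$ into two *children*, and each child has height
$$h'(I)=\frac{h(I)+F(x(I))}{2}.\tag{1}$$

Let $c_T(I)\ge1$ be the least number of pieces in a partition of $I$ into intervals of height at most $T$, or $\infty$ if there is no such partition. Put $\mu_T(I)=c_T(I)-1$. Both are non-increasing in $T$, and $\mu_T(I)\ge1$ when $h(I)>T$.

**Lemma 2.1**

1. *Height is monotone under inclusion, and $M(I)\le h'(I)\le h(I)$.*
2. *If $T<M(I)$ then $c_T(I)=\infty$. Otherwise $c_T(I)\le N$.*
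3. *For non-overlapping subintervals $I_i$ of $I$, we have $\sum\mu_T(I_i)\le\mu_T(I)$. If they partition $I$, then $c_T(I)\le\sum c_T(I_i)$.*
4. *If $M\ge M(I)$ and $\delta\ge0$, then $c_{M+\delta/2}(I)\le2c_{M+\delta}(I)$.*

**Proof:** The functions $i+F(i)$ and $i-F(i)$ are non-decreasing, and $h([i,i])=F(i)$. This gives 1. The height of a unit interval is its larger end value, which gives 2.

For 3, the cut points of a partition of $I$ which are interior to $I_i$ divide $I_i$ into pieces of no greater height. Conversely, partitions of the $I_i$ can be concatenated. For 4, replace each piece by its children and use (1). ■

Write $M_0=M([0,N])$ and $n=c_{M_0}([0,N])$.

**Lemma 2.2** *A maximizer of $F$ corresponds to a maximizer of $f$ to within $\epsilon$. Moreover $n\le32n_B$.*

**Proof:** Every point is within $1/2$ of an integer, so $\max\varphi<M_0+5/2$. Since $\varphi\ge F$ at integers and $\epsilon/\eta\ge4$, the first claim follows.

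A best possible set $X$ divides $[0,N]$ into at most $n_B+1$ real intervals. Their heights, computed with $\varphi$, are at most $\max\varphi+8$. Rounding the endpoints to the nearest integers adds at most 1 to a height, and replacing $\varphi$ by $F$ does not increase it. So $c_{M_0+12}([0,N])\le n_B+1$.

Four applications of Lemma 2.1(4) bring the level to $M_0+3/4$. Heights are integers, so $n\le16(n_B+1)$. ■

It therefore suffices to maximize $F$ exactly with $O(n)$ evaluations.

We say that $(y,\beta)$ *brackets* $I$ if $y$ is a value of $F$ found in $I$ and
$$M(I)\le(y+\beta)/2.\tag{2}$$
Then $2M(I)-\beta\le y\le M(I)\le\beta$. The same term is used for a union of intervals. By (1), a bracket results whenever $I$ is covered by subintervals of height at most $\beta$ whose peaks have been evaluated, with $y$ the best value found. Values are always stored together with their locations.

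The first subroutine is a short run of Piyavskii–Shubert. To make $m\ge1$ *greedy splits* in a family of intervals, replace a member with the largest $h'$ by its children, $m$ times. For each member, evaluate $F$ at its peak and at the peaks of its children.

**Lemma 2.3** *After $m$ greedy splits, let $\beta$ be the largest $h'$ in the family and $y$ the best value found. Then $(y,\beta)$ brackets the union of the family, and at least $m+1$ members have height at least $\beta$.*

**Proof:** The children of the members give the bracket. The largest $h'$ never increases, so every interval produced by a split has height at least $\beta$. At least $m+1$ final members were so produced. ■

The second subroutine is a depth-first search at a fixed level. Its pending endpoints are rounded so that the whole stack fits in one word.

**Algorithm 2.4 (`sweep`)** *Given an interval $I$ and integers $T$ and $u\ge1$, let $p$ be the left end of $I$, and put the right end on a stack. Repeat the following step, where $q$ is the top of the stack, $x_1=x([p,q])$ and $x_2=x([p,x_1])$.*

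1. If $h'([p,q])\le T$, move $p$ to $q$ and pop the stack.
2. Otherwise, if $h'([p,x_1])\le T$, *mark* $x_1$ and move $p$ to $x_1$.
3. Otherwise, put $p'=p+T-F(p)$ and $w=x_2-p'$. Let $2^e$ be the largest power of two not exceeding $w$, and let $z$ be the least multiple of $2^e$ with $z\ge x_2$. *Mark* $z$, push it, and move $p$ to $p'$.

Each step evaluates $F$ at $p,q,x_1,x_2$. The stretch passed by $p$ consists of two children in cases 1 and 2, and of $[p,p']$ in case 3. Evaluate $F$ at the peaks of these pieces as well.

The sweep *finishes* if the stack becomes empty. It stops and *splits* $I$ at $x$ as soon as it finds $F(x)>T$. If it has made $2u-1$ marks, it stops and splits $I$ at the $u$-th mark from the left.

**Lemma 2.5** *The sweep uses $O(u)$ evaluations and $O(1)$ words. If it finishes, then $c_T(I)\le8u$ and $(y,T)$ brackets $I$, where $y$ is the best value found. If it splits $I$, both parts have $\mu_T\ge u$.*

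**Proof:** If a value above $T$ is found, both parts have $\mu_T=\infty$. Suppose that none is found. In case 3,
$$w=h'([p,q])-T\ge1,\qquad x_1-x_2=h'([p,q])-F(x_1)\ge w.$$
Hence $x_2\le z\le x_1$.

Each new mark $m$ has $h([p,m])>T$ and $h([m,q])>T$, with $p$ taken before its move. In case 2 these intervals are the children of $[p,q]$. In case 3 they contain $[p,x_2]$ and $[x_1,q]$ respectively. Earlier marks lie at or to the left of $p$, or are on the stack. By induction, the marks divide $I$ into intervals of height above $T$. Lemma 2.1(3) now gives the claim about splitting.

Every step makes a mark or a pop, so there are fewer than $4u$ steps. Each passes at most two pieces, of height at most $T$. In case 3 this holds because $h([p,p'])\le F(p)+p'-p=T$. The claims about work and finishing follow.

For the memory, note that a pushed point $z$ lies in $[p,\,p+2^{e+2})$ for as long as it is on the stack. It is therefore determined by $p$, by $e$, and by $z/2^e$ modulo 4. If another point is pushed while $q=z$, its value of $w$ satisfies
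$$w\le\frac{h([p,q])-T}{2}\le\frac{q-p}{4}<2^e.$$
So the exponents on the stack strictly decrease, and three bits for each of $0,\dots,D$ record all the pushed points. Finally, $p$ reaches the marks in order from the left. The $u$-th mark can be saved when it is reached, or else read from the stack. ■

A binary search for the level, with a full sweep at each question, would lose a logarithmic factor. The third subroutine answers each question with a few short sweeps. Some answers are false, but their number can be bounded.

**Algorithm 2.6 (`bracket`)** *Given $I$, an integer budget $W\ge1$, and integer levels $T_0<\dots<T_K$ computed from their indices, where $K=2^\ell\ge2$.*

If $W\le\ell$, make $W$ greedy splits in $\{I\}$ and return the resulting bracket.

Otherwise put $u=\lceil W/\ell\rceil$. Maintain a partition of $I$ into blocks, each with a bound. Begin with the block $I$ and the bound $h(I)$, and evaluate its peak. To *ask* an index $i$, do the following up to 12 times.

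> Sweep a block with the largest bound, with parameters $T_i$ and $u$. If the sweep finishes, replace the bound by the smaller of itself and $T_i$. If it splits the block, give both parts the old bound and answer "higher" at once.

If all 12 sweeps finish, answer "lower".

The questions come from a walk on the binary tree of dyadic subintervals $[\alpha,\gamma]$ of $[0,K]$ of length at least 2. Start at the root and perform $6\ell$ rounds. In each round ask $\alpha$, $(\alpha+\gamma)/2$ and $\gamma$. If the first answer is "higher" and the last is "lower", move to the half indicated by the middle answer. Otherwise move to the parent. Stay in place if the required node does not exist.

Return the best value $y$ found and the largest bound $\beta$.

**Lemma 2.7** *Algorithm 2.6 uses $O(W)$ evaluations and $O(\ell)$ words, and $(y,\beta)$ brackets $I$. If $0<k<K$ and $c_{T_k}(I)\le W$, then $\beta\le T_k$.*

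**Proof:** For $W\le\ell$, use Lemma 2.3: $\beta>T_k$ would give $\mu_{T_k}(I)>W$.

Let $W>\ell$. There are $18\ell$ questions, and each costs $O(u)$ evaluations and adds at most one block. By Lemma 2.5, a block $J$ with bound $\beta_J$ always satisfies $M(J)\le(y+\beta_J)/2$. This proves all but the last claim.

Suppose that $\beta>T_k$. The largest bound never increases, so every block swept had a bound above $T_k$. Call an answer a *lie* if it is "higher" with $i\ge k$, or "lower" with $i\le k$.

A lie of the first kind produces two blocks with $\mu_{T_k}\ge u$. Among all blocks so produced, consider those from which no other such block descends. They do not overlap, and each lie of this kind increases their number by at least one. By Lemma 2.1(3), there are at most $W/u\le\ell$ such lies.

A lie of the second kind reduces by 12 the number of blocks with a bound above $T_k$. That number starts at 1 and rises by at most 1 per question. Thus the total number of lies is at most
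$$\ell+\frac{18\ell+1}{12}<\frac{5\ell+1}{2}.\tag{3}$$

Consider the distance from the walker to the node whose midpoint is $k$. In a round with no lie, none of the three indices equals $k$. The walker moves to the half containing $k$ if $\alpha<k<\gamma$, and to the parent otherwise. Either way the distance falls by 1.

In any other round the distance rises by at most 1. It starts at no more than $\ell-1$, so at least $(5\ell+1)/2$ of the $6\ell$ rounds contain a lie. This contradicts (3). ■

These subroutines already give a simple deterministic algorithm. Take all the integers from $-2N$ to $2N$ as levels, and call `bracket` on $[0,N]$ with $W=1,2,4,\dots$ until $y=\beta$. By Lemma 2.7 and (2), this happens once $W\ge n$. The work is $O(n_B)$ and the memory is $O(\log\Lambda)$ words.

## 3 The Algorithm

The memory of the conceptual algorithm is the logarithm of the number of levels. Suppose that a value $y_0$ is already known which is within a constant multiple of the desired accuracy of the maximum. Then floating-point offsets from $y_0$ suffice as levels, and there are only $O(D)$ of them.

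Precisely, put $g_0=-1$, and let $0=g_1<g_2<\cdots$ be the integers of the form $m2^e$ with $0\le m<128$ and $e\ge0$. Let $K$ be the least power of two with $g_K>2N$. The *levels about $y_0$* are $y_0+g_0,\dots,y_0+g_K$. For these, $\ell=O(\log D)$. For every integer $T$ with $0\le T-y_0\le2N$, there is an index $0<k<K$ such that
$$T\le y_0+g_k\le T+(T-y_0)/64.\tag{4}$$

To find $y_0$, we divide the interval into many blocks. Discarding three quarters of them requires only the accuracy to which the best quarter approach the maximum. A randomly chosen block has a fair chance of supplying that accuracy at a small fraction of the cost.

Fix $r=2^{18}$. The integers $A_j$ below are specified in Lemma 3.2.

**Algorithm 3.1 (`seek`)** *Given an interval $I=[p,q]$, an integer budget $B\ge1$ and a rank $j\ge0$, the call $\mathrm{seek}_j(I,B)$ returns the best value it finds.*

*Rank 0.* Evaluate the peak, and put $lo=F(p)-1$ and $hi=h(I)$. While $hi-lo>1$, sweep $I$ with $T=\lfloor(lo+hi)/2\rfloor$ and $u=B$. Put $hi=T$ if the sweep finishes, and $lo=T$ otherwise.

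*Rank $j\ge1$.* Run the following steps. Stop as soon as $A_jB$ evaluations have been made, counting those of nested calls.

1. **Start.** Divide $I$ into $r$ blocks by $r-1$ greedy splits.
2. **Epoch.** Let the blocks be $I_1,\dots,I_r$. For $v=1,2,4,\dots,8N,8N,\dots$, make an *attempt*:
   - (a) Independently 32 times, choose $i$ uniformly at random and call $\mathrm{seek}_{j-1}(I_i,v)$. Let $y_0$ be the best result.
   - (b) For each $i$, call `bracket` on $I_i$ with budget $2rv$ and the levels about $y_0$, obtaining $(y_i,\beta_i)$. Put $Y=\max_{1\le i\le r}y_i$ and $U=\max_{1\le i\le r}\beta_i$.
   - (c) If $U=Y$, return. If at least $3r/4$ blocks have $y_i\le4Y-3U$, drop exactly $3r/4$ of these and go to step 3.
3. **Refill.** A *trial* with parameter $u$ starts from the $r/4$ surviving blocks. It sweeps blocks one at a time with parameters $U$ and $u$, replacing any block that splits by its two parts, which are swept in their turn. It *succeeds* on reaching $r$ blocks, and *fails* if every block finishes before then.

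   Make trials with $u=1,2,4,\dots$ until one fails, and keep the blocks of the last success. If the first trial fails, instead make $3r/4$ greedy splits among the survivors. Go to step 2.

**Remarks:**

1. By (2), a dropped block satisfies
$$M(I_i)\le(y_i+U)/2\le2Y-U<Y.\tag{5}$$
So some block always contains a maximizer of $F$ on $I$, and $(Y,U)$ brackets $I$.
2. No call of `bracket` is open during a recursive call. Their memory requirements therefore add.

Let $\tau_B(I)$ be the least integer $T$ with $c_T(I)\le B$. It lies between $M(I)$ and $h(I)$.

**Lemma 3.2** *There are an integer $A_0=O(D)$ and an absolute integer constant $C$ with the following property. Put $A_j=\lceil A_{j-1}/2\rceil+2C$ for $j\ge1$. Then $\mathrm{seek}_j(I,B)$ makes at most $A_jB$ evaluations, and with probability at least $1/2$ it returns a value at least $2M(I)-\tau_B(I)$.*

**Proof:** Write $M=M(I)$ and $\tau=\tau_B(I)$. Say that the *goal* is reached when a value at least $2M-\tau$ is found. Any bracket with $\beta\le\tau$, of a set containing a maximizer, reaches the goal.

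At rank 0 there are $O(D)$ sweeps of cost $O(B)$. Throughout, $c_{lo}(I)>B$, and the best value together with $hi$ brackets $I$. At the end $hi\le\tau$, so the goal is reached.

Let $j\ge1$ and assume the result for $j-1$. Remove the limit $A_jB$ from the outer call only. We shall show that the expected number of evaluations before the goal is at most
$$(A_{j-1}/4+C)B.\tag{6}$$
Markov's inequality then completes the induction.

Step 1 costs $O(r)$. If it does not reach the goal, Lemma 2.3 shows that all $r$ blocks have height above $\tau$. We may therefore assume that $r\le\mu_\tau(I)<B$.

At the start of an epoch, let $M-\Delta$ be the $(r/4+1)$-th largest of the numbers $M(I_i)$. Put
$$\delta=\max\{\Delta,\ \tau-M\},\qquad V=\sum_{i=1}^r c_{M+\delta}(I_i).$$
Then $\delta$ is an integer in $[0,N]$, and $r\le V\le rN$.

*Assertion (1): Whatever the earlier history, an attempt with $v\ge8V/r$ reaches the goal or ends the epoch with probability at least $3/4$.*

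*Proof of assertion (1):* At least $r/4$ blocks have $M(I_i)\ge M-\delta$, and at most $r/8$ have $c_{M+\delta}(I_i)>8V/r$. So at least $r/8$ blocks satisfy both $M(I_i)\ge M-\delta$ and $\tau_v(I_i)\le M+\delta$.

On such a block the recursive call returns at least $M-3\delta$ with probability at least $1/2$. Hence $y_0\ge M-3\delta$, except with probability at most $(15/16)^{32}<1/4$.

Suppose that this holds, and put $T=M+\lfloor\delta/16\rfloor$. By Lemma 2.1(4), every block has $c_T(I_i)\le16V\le2rv$. Also $0\le T-y_0\le\min\{4\delta,2N\}$. Lemma 2.7 and (4), followed by (2), give
$$U\le M+\delta/8,\qquad Y\ge M-\delta/8.$$
If $\delta=\tau-M$, the goal is reached. Otherwise $\delta=\Delta$, and at least $3r/4$ blocks have
$$y_i\le M-\delta\le M-7\delta/8\le4Y-3U.$$
So the epoch ends, and the assertion is proved.

Number the epochs which start before the goal as $1,2,\dots,E$, and let $V_e$ be the value of $V$ in epoch $e$.

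*Assertion (2): For every outcome, $\sum_eV_e\le36B$, and the refills begun before the goal cost $O(B)$ in total.*

*Proof of assertion (2):* Consider an epoch $e<E$, with its final values $Y$ and $U$. The goal has not been reached, so $U>\tau$. By (5), at least $3r/4$ blocks have maximum at most $2M-U$. Hence $U\le M+\Delta$, and
$$V_e\le\sum_i c_U(I_i).\tag{7}$$

Let $u_e$ be the parameter of the last successful trial in the following refill, or 1 if there was none. The failed trial divided the survivors into fewer than $r$ pieces, each with $c_U\le16u_e$. The survivors therefore contribute at most $16ru_e$ to (7).

After the refill, at least $3r/4$ blocks have $\mu_\tau\ge u_e$. For a successful trial this follows from Lemma 2.5 and $U>\tau$. For greedy splits it follows from Lemma 2.3, because the goal has still not been reached.

Let $X_e$ be the sum of $\mu_\tau$ over the blocks dropped in epoch $e$, for $e<E$. Let $X_E$ be the sum over all blocks of epoch $E$. None of these blocks overlap, so $\sum X_e\le\mu_\tau(I)<B$. Only $r/4$ blocks survive an epoch, so
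$$X_{e+1}\ge ru_e/2.\tag{8}$$
In particular there are finitely many epochs before the goal. By (7) and (8),
$$V_e\le X_e+r+16ru_e\le X_e+34X_{e+1}\qquad(e<E).$$
Since $M+\delta\ge\tau$, we also have $V_E\le X_E+r\le X_E+B$. Summing gives $\sum V_e\le36B$.

A trial makes at most $2r$ sweeps, so a refill costs $O(ru_e)$. By (8), these costs sum to $O(B)$ over $e<E$. One further refill may begin before the goal. For it, either $u_E=1$ or $3ru_E/4\le\mu_\tau(I)<B$, so it too costs $O(B)$. The assertion is proved.

Now fix an epoch, and let $v_0<16V/r$ be the least power of two which is at least $8V/r$. Note that $v_0\le8N$. Consider the sum of $v$ over the attempts of this epoch which begin before the goal. By assertion (1), its expectation, given the history before the epoch, is at most
$$2v_0+\sum_{i\ge1}4^{-i}2^iv_0=3v_0\le48V/r.$$

An attempt costs at most $32A_{j-1}v+O(r^2v)$. Sum over the epochs and use assertion (2). The expected total cost before the goal is at most
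$$\left(\frac{32\cdot48\cdot36}{r}A_{j-1}+O(r)\right)B.$$
As $32\cdot48\cdot36<r/4$ and $r$ is an absolute constant, this gives (6). ■

The complete algorithm takes $J=\lceil\log_2D\rceil$ and runs one *stage* for each $B=1,2,4,\dots,N$. A stage calls $\mathrm{seek}_J([0,N],B)$ twice and takes the better value $y$. It then sweeps $[0,N]$ with $T=y$ and $u=B$. If this sweep finishes, the algorithm halts with the location of $y$.

If no stage halts, the algorithm evaluates $F$ at $0,\dots,N$ and takes the best point. In either case it returns the corresponding point of $[a,b]$ and the value of $f$ there.

**Theorem 3.3** *Let $f:[a,b]\to\mathbb R$ have the known Lipschitz constant $L$, and let $\Lambda=L(b-a)/\epsilon\ge4$. For every outcome of its random choices, the complete algorithm*

- *halts and returns a maximizer of $f$ to within $\epsilon$, with its value;*
- *makes $O(\Lambda)$ evaluations;*
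- *uses $O(\log\log\Lambda)$ words of working memory, each of $O(\log\Lambda)$ bits.*

*Its expected number of evaluations is $O(n_B)$. The implied constants do not depend on $f,a,b,L$ or $\epsilon$.*

**Proof:** A finished sweep at level $y$ shows that $M_0\le y$. So the point found always maximizes $F$, and Lemma 2.2 gives correctness.

The recurrence in Lemma 3.2 gives $A_J\le2^{-J}A_0+4C+1=O(1)$. A stage therefore costs $O(B)$, and the whole run costs $O(N)=O(\Lambda)$.

Suppose that $B\ge n$. Then $\tau_B([0,N])=M_0$, so $y=M_0$ with probability at least $3/4$. In that case the sweep finishes, since a split would give $\mu_{M_0}([0,N])\ge2B$.

Let $B_0$ be the least power of two which is at least $n$, and count the final scan as a stage with $B=2N$. The stage with $B=2^iB_0$ is reached with probability at most $4^{-i}$. The expected work is thus $O(B_0)=O(n)$, which is $O(n_B)$ by Lemma 2.2.

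At most $J+1$ calls of `seek` are open at once. Each holds $O(r)=O(1)$ endpoints, values and counters, all of $O(D)$ bits. At most one call of `bracket` is open, and it needs $O(\log D)$ words. At most one sweep is open, and it needs $O(1)$ words. The total is $O(\log D)$ words. ■

**Corollary 3.4** *Among algorithms which are always correct, the expected work is optimal up to a constant factor on every $f$. Among those which also hold the returned point in working memory, the worst-case number of bits is optimal up to a factor $O(\log\log\Lambda)$.*

**Proof:** The lower bound $n_B$ was noted in section 1. For the memory, take $f(x)=L(c-a)-L|x-c|$ with $c=a,\ a+2\epsilon/L,\ a+4\epsilon/L,\dots$ in $[a,b]$. These functions all vanish at $a$, and their sets of maximizers to within $\epsilon$ are disjoint. At least $\Lambda/2$ different answers must therefore be representable, which takes $\Omega(\log\Lambda)$ bits. ■

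## 4 Comparisons

No numerical trials were made, so the comparison is between guarantees.

| Method | Evaluations | Numbers stored |
|---|---|---|
| Piyavskii–Shubert [6] | at most $4n_B+1$ | $O(n_B)$ |
| Depth-first [9] | $O(\Lambda)$ | $O(\log\Lambda)$ |
| Section 2 (deterministic) | $O(n_B)$ | $O(\log\Lambda)$ |
| Theorem 3.3 | $O(n_B)$ expected, $O(\Lambda)$ always | $O(\log\log\Lambda)$ |

No rule for choosing which side to search first brings the algorithm of [9] within a constant factor of $n_B$. Take $[a,b]=[0,1]$ and $L=1$. Let $f$ be zero except for a tent of height $1/8$ on one of $[1/4,1/2]$ and $[1/2,3/4]$. The multiples of $1/8$ show that $n_B\le9$ for every $\epsilon$.

Before its first choice, that algorithm has seen only the values at the multiples of $1/4$, all of which are zero. For one of the two positions of the tent, it enters the flat half first with probability at least $1/2$. It then covers that half with best value zero, which takes $\Omega(1/\epsilon)$ evaluations.

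Borst et al. [2] prove a superlinear lower bound for selection from a heap in small memory. It concerns exact selection and charges for travel along the edges of the tree, so it does not conflict with Theorem 3.3.

## 5 Summary

A univariate function with a known Lipschitz constant can be maximized with expected work within a constant factor of the best possible for that function, while storing $O(\log\log\Lambda)$ numbers. The constants have not been optimized, and as they stand they are too large for practical use. We have not determined whether a constant number of words would suffice, or whether a deterministic algorithm can attain the bounds of Theorem 3.3.
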